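\documentclass[12pt]{article}
\usepackage{mathtools,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\begin{document}
\title{Noise limits of direct and passive observers\\ on the rotation group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the noise rejection of the partial-state
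observers of Koldychev and Nielsen can be improved by filtering their
innovation. The plant is a chain of $d\ge2$ integrators on $\SO$, and the
observer gains may be replaced by any finite-dimensional time-invariant
filter in the body frame. The linearized error must decay at rate $\sigma$
at angular speeds up to $\Omega$. The cost is the largest variance of the
linearized attitude error at constant spin, under white measurement noise of
unit intensity. For filters that treat the three axes alike, we find the
least cost asymptotically as $\Omega/\sigma\to\infty$. For direct observers
it is $\Omega$. For passive observers it is
$\frac34(2(d-1)\sigma\Omega^2)^{1/3}$ if the rate is required uniformly along
all motions, and $(2(d-1)\sigma\Omega)^{1/2}$ if it is required only along
constant spins. Filters that couple the axes cannot improve the two passive
orders of growth. For $d=2$ and all motions, the original constant-gain
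passive observer, suitably tuned, attains the sharp constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Attitude observers serve two purposes on small aerial vehicles and
spacecraft. They reconstruct quantities that are not measured, such as an
angular velocity or a gyroscope bias, and they smooth a noisy attitude
measurement. High gains favour the first purpose and low gains the second. On
the rotation group this compromise also depends on how fast the body spins.

The direct and passive complementary filters on $\SO$, with bias estimation,
are due to Mahony, Hamel and Pflimlin~\cite{MHP}. Extensions to other Lie
groups appear in~\cite{LTM,KTML}. Observers for the angular velocity are
given in~\cite{Sal,Ng}, and globally convergent observers that evolve in an
ambient vector space in~\cite{Chang,SC}.

Koldychev and Nielsen~\cite{KN} proposed a direct and a passive observer for
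a chain of $d$ integrators whose first state lies on a linear Lie group. They
proved that the direct observer is locally exponentially stable. For the
passive observer they gave simulations, which suggest that it copes with
heavy measurement noise at least as well as the direct one.

Several authors have modified the innovation to improve noise rejection.
Berkane and Tayebi~\cite{BT} use gains that depend on the attitude error.
Benziane et al.~\cite{Ben} and Zlotnik and Forbes~\cite{ZF} pass the
innovation through a linear filter of arbitrary order. These works propose
designs and prove their stability. We know of no earlier lower bound, in
terms of spin and convergence rate, on the noise passed by every design of
such a class.

In this paper we replace the gains of~\cite{KN} on $\SO$ by an arbitrary
finite-dimensional time-invariant filter in the body frame. We require the
linearized error to decay at rate $\sigma$ when the angular velocity
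satisfies $|\omega|\le\Omega$. We then minimize the noise gain $N$, the worst
stationary variance of the linearized attitude error at constant spin. Put
$m=d-1$. For isotropic filters, which act separately and identically on the
three axes, the infimum of $N$ has the following asymptotics as
$\Omega/\sigma\to\infty$ with $d$ fixed.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
observer & rate $\sigma$ required along & least noise gain\\ \hline
direct & constant spins or all motions & $\Omega$\\
passive & all motions, uniformly & $\frac34(2m\sigma\Omega^2)^{1/3}$\\
passive & constant spins & $(2m\sigma\Omega)^{1/2}$
\end{tabular}
\end{center}
Thus the best passive observer beats the best direct one by an unbounded
factor. For $d=2$ the second line is attained by the passive observer
of~\cite{KN} itself, so no isotropic filter improves even its leading
constant.

The results have two limitations. They concern the linearized error, and
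hence small noise. They also exclude gains scheduled on the estimated state,
as in an extended Kalman filter, and filters that operate in the inertial
frame, as in~\cite{ZF}. Remark~\ref{rem:sched} shows that some such
restriction is needed.

Our main contribution is the pair of sharp lower bounds in
Section~\ref{sec:sharp}. Section~\ref{sec:general} gives non-asymptotic
bounds of the same orders for passive observers whose filters need not be
isotropic. The bounds for all motions rest on the two stability obstructions
of Section~\ref{sec:motions}. Matching observers are proposed in
Section~\ref{sec:proposed}, analysed in Section~\ref{sec:upper} and
illustrated in Section~\ref{sec:examples}.

\section{Motivation}
\label{sec:motivation}

Consider a rigid body with measured attitude and angular acceleration, so
that $d=2$, and let it spin at constant speed $\Omega$. Transverse to the
spin axis, the linearized error of the passive observer of~\cite{KN} has
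characteristic polynomial
\[
s^2+(a_1\pm i\Omega)s+a_0,
\]
where $a_0,a_1>0$ are the gains. For large $\Omega$ one root has real part
close to $-a_0a_1/\Omega^2$. Keeping a rate $\sigma$ therefore calls for
$a_0a_1\gtrsim\sigma\Omega^2$. The noise gain is
$\frac12(a_1+a_0/a_1)$, and minimizing it under this constraint gives
$\frac34(2\sigma\Omega^2)^{1/3}$.

This informal calculation involves only two parameters. Since the slow mode
lies far below the bandwidth of the observer, one might hope to accelerate it
with a filter that passes little extra noise. We shall see that this works,
up to a precise limit, if the spin is constant. It fails if the body may also
reverse or precess its spin.

\section{Notation and Preliminaries}
\label{sec:notation}

For $\omega\in\Real^3$ let $\omega^\times$ be the matrix of
$v\mapsto\omega\times v$. The principal logarithm of a rotation is regarded
as a vector in $\Real^3$. The standard basis is
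$\mathbf i,\mathbf j,\mathbf k$, and $J\coloneqq\mathbf k^\times$. We write
$|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. Given
$\sigma>0$, put
\[
\Complex_+\coloneqq\{s:\RE s>0\},\qquad \Pi\coloneqq\{s:\RE s>-\sigma\}.
\]
The Hardy space $\mathcal H^2$ of $\Complex_+$ has norm
$\|f\|_2^2=\sup_{x>0}\frac1{2\pi}\int|f(x+i\nu)|^2\dd\nu$, which can also be
computed from the boundary values. By Fatou's lemma it is lower
semicontinuous under locally uniform convergence. The Poisson kernel is
$P_x(\nu)\coloneqq x/(\pi(x^2+\nu^2))$.

\subsection{Analytic functions on a half-plane}

A function is \emph{positive real} if it is analytic on $\Complex_+$, real on
$(0,\infty)$, and has nonnegative real part. We use the following standard
consequences of the Herglotz representation, Montel's theorem and the Schwarz
lemma; see~\cite{Gar}.
\begin{itemize}
\item[(F1)] A positive real $f$ can be written
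$f(s)=\alpha s+\kappa/s+Z(s)$, where $\alpha=\lim_{x\to\infty}f(x)/x$,
$\kappa=\lim_{x\downarrow0}xf(x)$ and $Z$ is positive real.
\item[(F2)] If $f$ is positive real, then $f(x)/x$ is nonincreasing on
$(0,\infty)$. Finite boundary values exist almost everywhere, are nonzero
almost everywhere unless $f\equiv0$, and satisfy
$\int\RE f(i\nu)P_x(\nu)\dd\nu\le f(x)$.
\item[(F3)] Analytic functions on a domain that are bounded at one point, and
whose real parts have a common lower bound, are locally uniformly bounded.
Every sequence of them has a locally uniformly convergent subsequence.
\item[(F4)] If $f$ is analytic on $\Pi$, $|f|\le1$ and $f(s)=O(s^m)$ at
zero, then $|f(x)|\le(1+2\sigma/x)^{-m}$ for $x>0$.
\end{itemize}

\begin{lemma}
\label{lem:roots}
Let $f_s(\theta)$ be a polynomial of degree at most two whose coefficients
are analytic in $s\in\Pi$ and real for real $s$. Suppose that no $f_s$ has a
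zero in $[-\Omega,\Omega]$. Let $r(s)$ be the largest modulus of its zeros,
with $r(s)=\infty$ if the degree is less than two. Let $x,x'\in\Pi$ be real,
and let $\rho\ge1$ satisfy $\rho^{-1}\le(x'+\sigma)/(x+\sigma)\le\rho$. If
$2\rho\,r(x)<\Omega$, then $r(x')\le2\rho\,r(x)$.
\end{lemma}

\begin{proof}
Since $f_s(0)\ne0$, the map $r:\Pi\to(0,\infty]$ is continuous. Give $\Pi$
the hyperbolic metric $|\mathrm ds|/(\RE s+\sigma)$, so that $x'$ is within
distance $\log\rho$ of $x$. Let $U$ be the largest open hyperbolic disc about
$x$ on which $r<\Omega$. On $U$ the zeros are not real, and at $x$ they are
conjugate. They therefore define analytic maps $\theta_\pm$ of $U$ into the
upper and lower half-planes. By the Schwarz--Pick lemma,
\[
|\theta_\pm(s)-\RE\theta_\pm(x)|\le\rho\,|\IM\theta_\pm(x)|
\]
for $s\in U$ within distance $\log\rho$ of $x$. At these points
$r(s)\le2\rho\,r(x)<\Omega$. If the radius of $U$ were at most $\log\rho$,
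this bound would hold on its compact closure, contradicting maximality. Hence
$x'\in U$ and the bound holds there.
\end{proof}

\subsection{Two estimates of the $\mathcal H^2$ norm}

For a scalar function $L$ and $\theta\in\Real$ define
\[
T_\theta[L](s)\coloneqq\frac{L(s)}{s+i\theta+L(s)} .
\]
The next lemma is the source of the sharp constants. Its proof averages over
$\theta$ with a Cauchy weight, a device familiar from the theory of rank one
perturbations~\cite{SW}.

\begin{lemma}
\label{lem:minimax}
Let $L=\kappa/s+Z$ with $\kappa>0$ and $Z$ positive real. Suppose that
$\|T_\theta[L]\|_2^2\le N<\infty$ for every $\theta\in\Real$. Then
\begin{itemize}
\item[(a)] $N\ge\sqrt\kappa$;
\item[(b)] $N\ge\frac12(x+\kappa/x)$ whenever $x>0$ and $Z(x)=x$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x>0$ and put $b=\kappa/x$ and $r=Z(x)$. If $\RE h>0$, then
\[
\int\frac{P_b(\theta)}{h+i\theta}\dd\theta=\frac1{h+b},\qquad
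\int\frac{P_b(\theta)}{|h+i\theta|^2}\dd\theta
=\frac{\RE h+b}{\RE h\,|h+b|^2}.
\]
The second identity follows from the real part of the first, and its left
side is infinite when $\RE h=0$. The first identity shows that
$\bar T\coloneqq L/(s+b+L)$ is an average of the $T_\theta[L]$, so
$\bar T\in\mathcal H^2$. The second, with Tonelli's theorem, shows that
$\RE Z(i\nu)>0$ almost everywhere and that
\[
\frac1{2\pi}\int|\bar T(i\nu)|^2\,\frac{\RE Z(i\nu)+b}{\RE Z(i\nu)}\dd\nu\le N.
\]
Apply the Cauchy--Schwarz inequality to
$\bar T(x)=\frac1{2\pi}\int\bar T(i\nu)(x-i\nu)^{-1}\dd\nu$. Since
$t\mapsto t/(t+b)$ is concave and increasing, (F2) gives
\[
\bar T(x)^2\le\frac N{2x}\int\frac{\RE Z(i\nu)}{\RE Z(i\nu)+b}P_x(\nu)\dd\nu
\le\frac N{2x}\,\frac r{r+b}.
\]
As $\bar T(x)=(r+b)/(x+r+2b)$, we obtain
\[
N\ge\frac{2x(r+b)^3}{r(x+r+2b)^2}.
\]
If $r=x$ the right side is $(x+b)/2$, which proves (b). For (a) take
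$x=b=\sqrt\kappa$ and use
$2(r+x)^3-r(r+3x)^2=(r-x)^2(r+2x)\ge0$.
\end{proof}

\begin{lemma}
\label{lem:energy}
Let $L^0=a+\sum_j\kappa_j/(s+\rho_j)$ be a finite sum with $a,\kappa_j>0$ and
$\rho_j\ge0$. For every $\theta\in\Real$,
\[
\|T_\theta[L^0]\|_2^2\le\frac a2+\frac1{2a}\sum_j\kappa_j .
\]
Moreover, at a point $i\nu$ where $|L-L^0|\le\eta\RE L^0$ with $\eta<1$, we
have $|T_\theta[L]|\le\frac{1+\eta}{1-\eta}|T_\theta[L^0]|$.
\end{lemma}

\begin{proof}
The function $T_\theta[L^0]$ is the Laplace transform of $e$, where
\[
\dot e=-(a+i\theta)e-\sum_j\chi_j,\quad
\dot\chi_j=\kappa_je-\rho_j\chi_j,\quad e(0)=a,\quad\chi_j(0)=-\kappa_j .
\]
The energy $V=|e|^2+\sum_j|\chi_j|^2/\kappa_j$ satisfies
$\dot V\le-2a|e|^2$, so $\int_0^\infty|e|^2\le V(0)/(2a)$. The last assertion
holds because $\RE L^0$ is at most both $|L^0|$ and $|i\nu+i\theta+L^0|$.
\end{proof}

\section{Problem Statements}
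\label{sec:problems}

Fix $d\ge2$ and let $m=d-1$. On $\SO$ the system studied in~\cite{KN} is
\begin{equation}
\label{eq:plant}
\dot X=Xx_2^\times,\qquad\dot x_k=x_{k+1}\quad(2\le k\le d),\qquad
Y=X\exp(n^\times),
\end{equation}
where $x_{d+1}=u$ is a known input and we have added measurement noise $n$.
We write $\omega=x_2$ for the angular velocity.

\subsection{Observers with a filtered innovation}

Let $y=\log(Y^{-1}\hat X)$. Let $v_1,\dots,v_d\in\Real^3$ be the outputs of a
real finite-dimensional linear time-invariant filter with input $y$. The
transfer matrix from $y$ to $v_k$ is a proper rational $3\times3$ matrix
$K_k(s)$. The filter is \emph{isotropic} if it consists of three uncoupled
copies of one single-input system, one for each coordinate. The $K_k$ are
then scalar.

A \emph{passive observer} and a \emph{direct observer} are given,
respectively, by
\[
\dot{\hat X}=\hat X\hat x_2^\times-\hat Xv_1^\times,\qquad\qquad
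\dot{\hat X}=Y\hat x_2^\times Y^{-1}\hat X-\hat Xv_1^\times,
\]
together with $\dot{\hat x}_k=\hat x_{k+1}-v_k$ for $2\le k\le d$, where
$\hat x_{d+1}=u$. The constant scalar gains $K_k=a_{d-k}$ give the observers
of~\cite{KN}.

Let $E=X^{-1}\hat X$, $e_1=\log E$ and $e_k=\hat x_k-x_k$. For a passive
observer $\dot E=[E,\omega^\times]+E(e_2-v_1)^\times$. The logarithm commutes
with conjugation, so the commutator becomes exactly $-\omega\times e_1$ in
logarithmic coordinates, as noted in~\cite{KN}. The linearized error dynamics
are
\begin{equation}
\label{eq:lin}
\dot e_1=w+e_2-v_1,\qquad\dot e_k=e_{k+1}-v_k\quad(2\le k\le d),\qquad y=e_1-n,
\end{equation}
with $e_{d+1}=0$ and $w=-\omega\times e_1$. When $n=0$, the neglected terms
are of second order and do not depend on the motion. For a direct observer
the same computation gives~\eqref{eq:lin} with $w=-\omega\times n$.

Let $\xi$ collect $e_1,\dots,e_d$ and the filter state. For $n=0$
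write~\eqref{eq:lin} as $\dot\xi=\cA\xi+\cB w$, $e_1=\cB^\top\xi$. The
noise-free error then obeys $\dot\xi=\cA\xi$ for a direct observer, and
\begin{equation}
\label{eq:Aomega}
\dot\xi=\cA_\omega\xi,\qquad\cA_\omega\coloneqq\cA-\cB\omega^\times\cB^\top,
\end{equation}
for a passive one.

Everything below is defined through~\eqref{eq:lin}. It therefore also applies
to smooth nonlinear filters, through their linearizations. For $d=2$ it
applies to the direct and passive filters with bias estimation of~\cite{MHP},
with $e_2$ the bias error and a noise-free gyroscope.

\subsection{Convergence rate and noise gain}

\begin{definition}
Let $\sigma,\Omega>0$ and $n=0$. An observer satisfies
\begin{itemize}
\item[(S)] if, for each constant $\omega$ with $|\omega|\le\Omega$, its
linearized error dynamics have no eigenvalue in $\Pi$;
\item[(A)] if there is $C_0$ such that its linearized error obeys
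$|\xi(t)|\le C_0e^{-\sigma t}|\xi(0)|$ for all $t\ge0$ and all smooth
$\omega(\cdot)$ with $\sup|\omega|\le\Omega$.
\end{itemize}
\end{definition}

Clearly (A) implies (S). Condition (A) puts no bound on the derivatives of
$\omega$, and $C_0$ may be arbitrarily large.

\begin{definition}
Suppose (S) holds. For constant $\omega$ let $h_\omega$ be the impulse
response of~\eqref{eq:lin} from $n$ to $e_1$. The \emph{noise gain} is
\[
N\coloneqq\sup_{|\omega|\le\Omega}
\Big\|\int_0^\infty h_\omega(t)h_\omega(t)^\top\dd t\Big\| .
\]
\end{definition}

If $n$ is white with unit intensity, then $N$ is the stationary variance of
$e_1$ in the worst direction at the worst constant spin.

\begin{problem}
\label{prob:A}
Find the infimum of $N$ over the observers satisfying (A).
\end{problem}

\begin{problem}
\label{prob:S}
Find the infimum of $N$ over the observers satisfying (S).
\end{problem}

We study both problems for large $\Omega/\sigma$, separately for direct and
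passive observers. A change of time unit replaces $K_k(s)$ by $c^kK_k(s/c)$
and multiplies each of $\sigma$, $\Omega$ and $N$ by $c$. We use this freedom
to normalize $\sigma$ and $\Omega$.

\section{Proposed observers}
\label{sec:proposed}

The filter enters the transfer functions of~\eqref{eq:lin} only through
\[
L(s)\coloneqq\sum_{k=1}^ds^{1-k}K_k(s).
\]
We propose two isotropic passive observers. Fix $\varepsilon>0$ and put
$z\coloneqq1+2\sigma/s$. For $s\ne0$ we have $|z|\ge1$ exactly when
$\RE s\ge-\sigma$.

\subsection{An observer for all motions}

For Problem~\ref{prob:A} take
\begin{equation}
\label{eq:designA}
L=a+R(z^m-1)+\Lambda,\qquad a=(2m\sigma\Omega^2)^{1/3},\qquad
R=\Big(\frac12+\varepsilon\Big)\frac{\Omega^2}a .
\end{equation}
Here $\Lambda=0$ if $d=2$. If $d\ge3$, then
$\Lambda=\delta a^2/(s+\delta^2a)$ with $\delta=(a/\Omega)^{1/4}$. The gains
are $K_1=a+\Lambda$ and $K_{j+1}=R\binom mj(2\sigma)^j$ for $1\le j\le m$.
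For $d=2$ this is the passive observer of~\cite{KN} with $a_1=a$ and
$a_0=(\frac12+\varepsilon)a^2$. For $d\ge3$ it has one extra state per axis.

\subsection{An observer for constant spins}

For Problem~\ref{prob:S} take
\begin{equation}
\label{eq:designS}
L=(R+a)z^m-Rz^{-m},\qquad a=(2m\sigma\Omega)^{1/2},\qquad
R=(1+\varepsilon)\frac\Omega2 .
\end{equation}
The gains are $K_1=R+a-Rz^{-m}$ and $K_{j+1}=(R+a)\binom mj(2\sigma)^j$ for
$1\le j\le m$. This observer has $m$ extra states per axis. In both designs
$K_1$ is realized minimally.

\section{Error Transfer Functions}
\label{sec:transfer}

Put $H(s)\coloneqq sI+L(s)$. Eliminating $e_2,\dots,e_d$ from the Laplace
transform of~\eqref{eq:lin} gives
\begin{equation}
\label{eq:laplace}
He_1=w+Ln,\qquad\text{so that}\qquad
G(s)\coloneqq\cB^\top(s-\cA)^{-1}\cB=H(s)^{-1}.
\end{equation}
We also define $M(s)\coloneqq G(s)J$ and
$q_s(\theta)\coloneqq\det(I+\theta M(s))$. For an isotropic filter we regard
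$L$, $H$ and $G$ as scalar functions.

\begin{lemma}
\label{lem:basic}
For a passive observer satisfying (S), the following hold.
\begin{itemize}
\item[(a)] $G$ is analytic on $\Pi$ and $G(s)=O(s^m)$ at zero.
\item[(b)] $q_s(\theta)\ne0$ for $s\in\Pi$ and $\theta\in[-\Omega,\Omega]$.
\item[(c)] $\|I-xG(x)\|^2\le N/(2x)$ for $x>0$.
\item[(d)] If the filter is isotropic, then
$N=\sup_{|\theta|\le\Omega}\|T_\theta[L]\|_2^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\cA=\cA_0$ has no eigenvalue in $\Pi$. For $c\in\Complex^3$, let
$\xi$ have $e_1=0$, $e_k=-s^{k-2}c$ for $k\ge2$, and zero filter state. Then
$(s-\cA)\xi=\cB c-s^m\cB_dc$, where $\cB_d$ is the inclusion of the $e_d$
coordinates. Since $\cB^\top\xi=0$, we get
$G(s)=s^m\cB^\top(s-\cA)^{-1}\cB_d$, which proves (a). Part (b) follows from
$\det(s-\cA_{\theta\mathbf k})=\det(s-\cA)\,q_s(\theta)$.

The transfer matrix from $n$ to $e_1$ is $(H+\omega^\times)^{-1}L$. At
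$\omega=0$ it equals $I-sG$. For a real unit vector $c$, the Cauchy--Schwarz
inequality gives $|\int_0^\infty e^{-xt}h_0(t)^\top c\dd t|^2\le N/(2x)$,
which is (c). Part (d) holds because $\omega^\times$ is unitarily
diagonalizable with eigenvalues $0,\pm i|\omega|$.
\end{proof}

\section{Differential Equations with Time-Varying Spin}
\label{sec:motions}

In this section we derive two frequency-domain consequences of (A) for a
passive observer. By mollification, the bound in (A) extends to piecewise
constant $\omega(\cdot)$ with $|\omega|\le\Omega$. Let $\Phi_\omega(t)$ be
the transition matrix of~\eqref{eq:Aomega}. As is customary for linear
inclusions (see, e.g.,~\cite{Bar}), define the norm
\[
|\xi|_*\coloneqq\sup_{t\ge0,\ \omega(\cdot)}e^{\sigma t}|\Phi_\omega(t)\xi|,
\]
the supremum being over these piecewise constant motions. Concatenating
motions gives
\begin{equation}
\label{eq:contract}
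|e^{t\cA_\omega}\xi|_*\le e^{-\sigma t}|\xi|_*\qquad(t\ge0,\ |\omega|\le\Omega).
\end{equation}

\subsection{Reversing spins}

The auxiliary system in the next proof is modelled on the moment equations
for a spin that reverses at random times; compare~\cite{SL}.

\begin{lemma}
\label{lem:reverse}
Assume (A). Let $0<\Omega'\le\Omega$ and $\gamma\ge0$. For $s\in\Pi$ and
$\theta\in[-\Omega',\Omega']$,
\[
Q_s(\theta)\coloneqq\det\!\big(I+\theta(M(s)-M(s+\gamma))
-\Omega'^2M(s)M(s+\gamma)\big)\ne0 .
\]
\end{lemma}

\begin{proof}
Put $c=\theta/\Omega'$ and consider
\[
\dot\xi_\pm=\cA_{\pm\Omega'\mathbf k}\,\xi_\pm
+\tfrac\gamma2(1\mp c)(\xi_\mp-\xi_\pm).
\]
In the norm $\max(|\xi_+|_*,|\xi_-|_*)$, the flow of the first terms
contracts at rate $\sigma$ by~\eqref{eq:contract}. The flow of the second
terms forms convex combinations, so it does not expand. By the Lie--Trotter
formula the system has no eigenvalue in $\Pi$. With
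$\xi_\pm=\alpha\pm\beta$ it reads
\[
\dot\alpha=\cA\alpha+(\gamma c-\Omega'\cB J\cB^\top)\beta,\qquad
\dot\beta=(\cA-\gamma)\beta-\Omega'\cB J\cB^\top\alpha .
\]
Suppose the matrix defining $Q_s(\theta)$ has a null vector $y_0\ne0$. Set
\[
\beta=-\Omega'(s+\gamma-\cA)^{-1}\cB Jy_0,\qquad
\alpha=(s-\cA)^{-1}(\gamma c-\Omega'\cB J\cB^\top)\beta .
\]
The resolvent identity gives
\[
\cB^\top\alpha=-\theta(M(s)-M(s+\gamma))y_0+\Omega'^2M(s)M(s+\gamma)y_0=y_0 .
\]
Thus $(\alpha,\beta)$ is an eigenvector with eigenvalue $s\in\Pi$, a
contradiction.
\end{proof}

\subsection{Precessing spins}

Reversals suffice for the exponent $2/3$. For the sharp constant we also move
the spin axis. Below, the scalar function $G$ is evaluated at $3\times3$
matrices by the usual functional calculus.

\begin{lemma}
\label{lem:precess}
Assume (A) and let the filter be isotropic. Let $\lambda>-\sigma$,
$\mu\in\Real$ and $\zeta\in\Complex_+$, and put $G_0=G(\lambda+\mu J)$ and
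$G_1=G(\lambda+\zeta+\mu J)$. There are no $w_0\in\Real^3\setminus\{0\}$ and
$w_1\in\Complex^3$ for which the curves
\[
w(\varphi)=w_0+\RE(w_1e^{i\varphi}),\qquad
e(\varphi)=G_0w_0+\RE(G_1w_1e^{i\varphi})
\]
satisfy $w^\top e=0$ and $|w|\le\Omega|e|$ for all real $\varphi$.
\end{lemma}

\begin{proof}
By isotropy the state space is a sum of copies of $\Real^3$, on which
rotations act simultaneously. This action commutes with $\cA$ and $\cB$ and
permutes the matrices $\cA_\omega$, so it preserves $|\cdot|_*$. We write $J$
also for the generator of rotations about $\mathbf k$ in this action.

Suppose $w_0,w_1$ exist. Put $\cR_0=(\lambda+\mu J-\cA)^{-1}\cB$,
$\cR_1=(\lambda+\zeta+\mu J-\cA)^{-1}\cB$ and
\[
\xi(\varphi)=\cR_0w_0+\RE(\cR_1w_1e^{i\varphi}).
\]
Then $\cB^\top\xi=e$. Let $\omega=(w\times e)/|e|^2$, or $\omega=0$ if $e=0$.
The hypotheses give $|\omega|\le\Omega$ and $w=-\omega\times e$. With primes
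denoting derivatives in $\varphi$, it follows that
\begin{equation}
\label{eq:loop}
\cA_\omega\xi=\cA\xi+\cB w
=\lambda\xi+\mu J\xi+(\IM\zeta)\xi'-(\RE\zeta)\xi''.
\end{equation}
Fix $\varphi$ maximizing $|\xi(\varphi)|_*$. The maximum is positive, since
the curve has mean $\cR_0w_0\ne0$. Choose a linear functional
$\ell\le|\cdot|_*$ with $\ell(\xi)=|\xi|_*$ at this point. Then
$\ell(\xi(\cdot))$ is also maximal at $\varphi$, so $\ell(\xi')=0$ and
$\ell(\xi'')\le0$. Likewise $t\mapsto\ell(e^{tJ}\xi)$ is maximal at zero, so
$\ell(J\xi)=0$. Now~\eqref{eq:loop} gives
$\ell(\cA_\omega\xi)\ge\lambda|\xi|_*$, while~\eqref{eq:contract} gives
$\ell(\cA_\omega\xi)\le-\sigma|\xi|_*$. This contradicts $\lambda>-\sigma$.
\end{proof}

\section{Noise in the Estimation Error}
\label{sec:noise}

We treat direct observers first. We then prove the lower bounds for passive
observers and show that the designs of Section~\ref{sec:proposed} meet them.
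All limits are taken as $\Omega/\sigma\to\infty$ with $d$ fixed.

\subsection{Direct observers}

The noise-free error of a direct observer does not depend on the motion. The
spin enters through the noise instead.

\begin{proposition}
\label{prop:direct}
Every isotropic direct observer satisfying (S) has $N\ge\Omega$. There are
constant gains satisfying (A) with $N=(1+o(1))\Omega$.
\end{proposition}

\begin{proof}
Let $g$ be the impulse response of $G$, so that $g(0)=1$.
By~\eqref{eq:laplace}, the transfer matrix from $n$ to $e_1$ is
$(1-sG)I-G\omega^\times$, whose impulse response is
$-\dot gI-g\omega^\times$. Hence
\[
N=\int_0^\infty(\dot g^2+\Omega^2g^2)\dd t
\ge-2\Omega\int_0^\infty g\dot g\dd t=\Omega .
\]
Normalize $\Omega=1$ and choose the gains with characteristic polynomial
$(s+1)(s+2\sigma)^m$. Then (A) holds for $\sigma<1$, and $G=z^{-m}/(s+1)$. On
the imaginary axis $|G|$ and $|1-sG|$ are bounded by a constant times
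$1/|s+1|$. Both $G$ and $1-sG$ tend to $1/(s+1)$ as $\sigma\to0$, so $N\to1$
by dominated convergence.
\end{proof}

\subsection{Passive observers with arbitrary filters}
\label{sec:general}

\begin{theorem}
\label{thm:general}
Let $d\ge2$ and $\sigma,\Omega>0$. For every passive observer, isotropic or
not,
\begin{align*}
\text{(S)}&\quad\Longrightarrow\quad\max(2N,\sigma)\ge(\sigma\Omega/8)^{1/2},\\
\text{(A)}&\quad\Longrightarrow\quad\max(2N,\sigma)\ge(\sigma\Omega^2)^{1/3}/30 .
\end{align*}
\end{theorem}

\begin{proof}
Put $\gamma=\max(2N,\sigma)$. The third column of $M$ is zero, so $q_s$ and
$Q_s$ can be computed from the upper left $2\times2$ block $\hat M$ of $M$.
They have degree at most two. Their coefficients of $\theta^2$ are
$\det\hat M(s)$ and $\det(\hat M(s)-\hat M(s+\gamma))$, respectively.

Let $\gamma\le x\le\Omega/2$. By Lemma~\ref{lem:basic}(c),
$\|I-xG(x)\|\le\frac12$, so $|\det\hat M(x)|\ge1/(4x^2)$. The product of the
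zeros of $q_x$ thus has modulus at most $4x^2\le\Omega^2$. By
Lemma~\ref{lem:basic}(b) they cannot be real, so they are conjugate, and
\begin{equation}
\label{eq:smallroots}
\text{both zeros of $q_x$ have modulus at most $2x$.}
\end{equation}

Assume (S) and suppose that $8\gamma^2<\sigma\Omega$. Then
$\gamma\le\Omega/2$. Lemma~\ref{lem:roots} applies to $q_s$ with $x=\gamma$,
$x'=0$ and $\rho=2\gamma/\sigma$, and shows that $q_0$ has degree two. But
$G(0)=0$, so $q_0\equiv1$. This proves the first bound.

Assume (A). Put $r_0=8\gamma^{3/2}\sigma^{-1/2}$ and suppose that
$r_0\le\Omega/20$. Let $x=\sqrt{\gamma\sigma}$, $\rho=2\sqrt{\gamma/\sigma}$
and $\Omega'\in\{\Omega,\Omega/2\}$. We claim that each of $q_{x+\gamma}$,
$q_x$ and $Q_x$ has two zeros of modulus at most $r_0$. For $q_{x+\gamma}$
this follows from~\eqref{eq:smallroots}, since $2(x+\gamma)\le r_0$. For
$q_x$ apply Lemma~\ref{lem:roots}, moving from $\gamma$ to $x$. For $Q_x$,
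Lemma~\ref{lem:reverse} allows us to apply Lemma~\ref{lem:roots} with
$\Omega'$ in place of $\Omega$, moving from $0$ to $x$ and using
$Q_0(\theta)=q_\gamma(-\theta)$.

The matrix defining $Q_x(\Omega')$ factors, and gives
\[
Q_x(\Omega')=q_x(\Omega')\,q_{x+\gamma}(-\Omega').
\]
Let $c$ be the modulus of the leading coefficient of $Q_x$ divided by those
of $q_x$ and $q_{x+\gamma}$. It does not depend on $\Omega'$. Splitting the
three polynomials into linear factors, first for $\Omega'=\Omega$ and then
for $\Omega'=\Omega/2$, yields
\[
c\ge\frac{0.95^4}{1.05^2}\,\Omega^2>0.7\,\Omega^2,\qquad
c\le\frac{1.1^4}{0.9^2}\,\frac{\Omega^2}4<0.5\,\Omega^2 .
\]
This is impossible. Hence $r_0>\Omega/20$, and so
$\gamma^3>\sigma\Omega^2/160^2>\sigma\Omega^2/30^3$.
\end{proof}

\subsection{Passive observers with isotropic filters}
\label{sec:sharp}

\begin{theorem}
\label{thm:sharp}
Fix $d\ge2$. As $\Omega/\sigma\to\infty$, uniformly over isotropic passive
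observers of all filter orders,
\begin{align*}
\text{(S)}&\quad\Longrightarrow\quad N\ge(1-o(1))\,(2m\sigma\Omega)^{1/2},\\
\text{(A)}&\quad\Longrightarrow\quad
N\ge\big(\tfrac34-o(1)\big)(2m\sigma\Omega^2)^{1/3}.
\end{align*}
\end{theorem}

The proof starts, like the solution of the gain margin problem in~\cite{KT},
by composing $G$ with a conformal map of the region where its values must
lie. This produces a positive real limit of $H$. The rate requirement forces
the limit to have a large pole at zero, and Lemma~\ref{lem:minimax} converts
that pole into noise.

\begin{proof}
Take any sequence of observers with $\Omega/\sigma\to\infty$; we suppress its
index. Choose the time unit so that $2m\sigma\Omega=1$ for the first
assertion and $2m\sigma\Omega^2=1$ for the second. Then $\sigma\to0$ and
$\Omega\to\infty$. It suffices to consider subsequences on which $N\le1$ and
$N\to N_\infty$, and to prove $N_\infty\ge1$ and $N_\infty\ge\frac34$,
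respectively.

\emph{Step 1: a positive real limit.} Here
$q_s(\theta)=1+\theta^2G(s)^2$. By Lemma~\ref{lem:basic}(b), $\Omega G$ omits
$\{it:t\in\Real,\ |t|\ge1\}$ on $\Pi$. Using the principal branch, we may
therefore define analytic functions on $\Pi$ by
\[
\Theta\coloneqq\arctan(\Omega G),\qquad F\coloneqq\Omega(\pi/2-\Theta).
\]
They satisfy $|\RE\Theta|<\pi/2$, $\RE F>0$ and $H=\Omega\tan(F/\Omega)$.
Lemma~\ref{lem:basic}(c) gives $G(2)\ge\frac14$, so $0<F(2)\le1/G(2)\le4$. By
(F3), along a subsequence $F$ converges locally uniformly on $\Complex_+$ to
a positive real function $H_\infty$. Then $H$ converges to $H_\infty$ as
well. By Lemma~\ref{lem:basic}(c), $H_\infty(x)/x\to1$ as $x\to\infty$. Thus
(F1) gives
\[
H_\infty=s+\kappa/s+Z,\qquad\kappa\ge0,\qquad Z\text{ positive real},
\]
and in particular $\RE H_\infty>0$. By Lemma~\ref{lem:basic}(d) and lower
semicontinuity,
\begin{equation}
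\label{eq:limitnoise}
\|T_\theta[\kappa/s+Z]\|_2^2\le N_\infty\qquad\text{for every }\theta\in\Real .
\end{equation}

\emph{Step 2: constant spins.} Let $2m\sigma\Omega=1$. The function
$\tan(\Theta/2)$ has modulus less than one and is $O(s^m)$ at zero. For fixed
$x>0$, (F4) gives
\[
1-\frac{F(x)}\Omega+O(\Omega^{-2})=\tan\frac{\Theta(x)}2
\le\Big(1+\frac{2\sigma}x\Big)^{-m}=1-\frac1{x\Omega}+O(\Omega^{-2}).
\]
Hence $H_\infty(x)\ge1/x$, so $\kappa\ge1$. By~\eqref{eq:limitnoise} and
Lemma~\ref{lem:minimax}(a), $N_\infty\ge1$.

In the remaining steps we assume (A) and $2m\sigma\Omega^2=1$. Put
$a_*\coloneqq\inf_{\Complex_+}\RE H_\infty$. We shall show that
$a_*\kappa\ge\frac12$.

\emph{Step 3: a second limit, on the scale $\sigma$.} Let
$\Delta=\Theta(s)-\Theta(s+\gamma)$. Lemma~\ref{lem:reverse} with
$\Omega'=\Omega$ says that
\[
1+i\theta(G(s)-G(s+\gamma))+\Omega^2G(s)G(s+\gamma)\ne0 .
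\]
Equivalently, $\cos\Delta+ic\sin\Delta\ne0$ for $c\in[-1,1]$. If
$\Delta=\pm\pi/2+it$ with $t$ real, this fails at $c=\tanh t$. Since
$\Delta=0$ at $\gamma=0$, continuity gives $|\RE\Delta|<\pi/2$ for all
$\gamma\ge0$. Taking $\gamma=1$, we get
\[
\RE\Theta(s)>-\RE F(s+1)/\Omega .
\]
On the disc $\mathcal D=\{|s+\sigma-1|<1\}\subset\Pi$ the values $F(s+1)$ are
uniformly bounded. For real $t,t'$ with $|t|<\pi/2$,
\[
\RE\tan(t+it')=\frac{\sin2t}{\cos2t+\cosh2t'}\ge\min(0,\tan t).
\]
Hence there is a constant $C$ such that, far enough along the sequence,
\begin{equation}
\label{eq:crude}
\RE G\ge-C/\Omega^2\quad\text{on }\mathcal D .
\end{equation}
Put $W(s)\coloneqq\Omega^2G(\sigma s)$. The discs $\mathcal D/\sigma$ exhaust
$\{\RE s>-1\}$, and $W(0)=0$. By (F3), along a subsequence $W$ converges
locally uniformly on this half-plane to a function $W_\infty$, which is
$O(s^m)$ at zero.

\emph{Step 4: $\RE W_\infty\ge-a_*$.} Suppose not. Then there are $s$ with
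$\RE s>-1$ and $\zeta\in\Complex_+$ such that
\[
c\coloneqq-\RE W_\infty(s)>\RE H_\infty(\zeta)>0 .
\]
We construct curves forbidden by Lemma~\ref{lem:precess}. Take
$\lambda+i\mu=\sigma s$ and $w_0=\mathbf i$, and put $g=1/H_\infty(\zeta)$.
Then
\[
G_0w_0=\Omega^{-2}\big(\RE W(s)\,\mathbf i+\IM W(s)\,\mathbf j\big),\qquad
G_1\to gI .
\]
Write $w_1=tv$ with $t>0$ and $v\in\Complex^3$, $|v|=1$. The second, first
and zeroth harmonics of $w(\varphi)^\top e(\varphi)$ vanish if
\begin{gather*}
v^\top G_1v=0,\qquad w_0^\top G_1v+(G_0w_0)^\top v=0,\\
\Omega^{-2}\RE W(s)+\tfrac12t^2\RE(v^*G_1v)=0 .
\end{gather*}
A quadratic form on a complex space of dimension at least two has a nonzero
zero, so the first two equations have a unit solution $v$. Since $\RE g>0$,
the third can eventually be solved for $t$, and $\Omega^2t^2\to2c/\RE g$.

The first equation implies $v^\top v\to0$. Therefore
$|\RE(G_1ve^{i\varphi})|^2\to|g|^2/2$ uniformly in $\varphi$. It follows
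that, uniformly in $\varphi$,
\[
|w(\varphi)|^2\to1,\qquad
\Omega^2|e(\varphi)|^2\to\frac{c|g|^2}{\RE g}=\frac c{\RE H_\infty(\zeta)}>1 .
\]
So eventually $|w|\le\Omega|e|$, contradicting Lemma~\ref{lem:precess}.

\emph{Step 5: comparing the two scales.} Let $a'>a_*$. By Step 4,
$W_\infty/(W_\infty+2a')$ has modulus less than one. Apply (F4) on
$\{\RE s>-1\}$. For $k>0$ this gives
\[
W_\infty(k)\le\frac{2a'}{(1+2/k)^m-1}\le\frac{a'k}m ,
\]
and hence $W_\infty(k)\le a_*k/m$. The map
$s\mapsto(s+\sigma)/(2-s-\sigma)$ takes $\mathcal D$ onto $\Complex_+$.
By~\eqref{eq:crude} and (F2), the function
\[
x\longmapsto\Big(G(x)+\frac C{\Omega^2}\Big)\frac{2-x-\sigma}{x+\sigma}
\]
is nonincreasing on $(-\sigma,2-\sigma)$. Compare its values at $\sigma k$
and at a fixed $x\in(0,1)$, and pass to the limit:
\[
\frac{2-x}{xH_\infty(x)}\le4m\,\frac{W_\infty(k)+C}{k+1}
\le\frac{4a_*k+4mC}{k+1}.
\]
Letting $k\to\infty$ gives $4a_*\,xH_\infty(x)\ge2-x$. Letting
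$x\downarrow0$ gives $a_*\kappa\ge\frac12$. In particular $a_*$ and $\kappa$
are positive.

\emph{Step 6: conclusion.} Applying (F1) to $H_\infty-a_*$ shows that $Z-a_*$
is positive real. Thus $Z(x)\ge a_*$ for $x>0$, while $Z(x)/x\to0$ as
$x\to\infty$. So there is $x\ge a_*$ with $Z(x)=x$, and $\kappa\ge1/(2x)$.
By~\eqref{eq:limitnoise}, Lemma~\ref{lem:minimax}(b) and the inequality of
arithmetic and geometric means,
\[
N_\infty\ge\frac x2+\frac\kappa{2x}\ge\frac x4+\frac x4+\frac1{4x^2}\ge\frac34 .
\qedhere
\]
\end{proof}

\subsection{The proposed observers}
\label{sec:upper}

For an isotropic filter write $\cA=A\otimes I_3$ and $\cB=B\otimes I_3$. The
eigenvalues of $\cA_\omega$ are those of $A-i\theta BB^\top$ for
$\theta\in\{0,\pm|\omega|\}$. For the designs of Section~\ref{sec:proposed},
this matrix has characteristic polynomial $s^m\chi(s)(H(s)+i\theta)$, where
$\chi$ is the denominator of $K_1$. For large $\Omega/\sigma$ the zeros of
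$\chi$ have real part less than $-\sigma$. Also $H$ has a pole of order
exactly $m$ at zero. The eigenvalues with $\RE s\ge-\sigma$ are therefore
precisely the zeros of $H+i\theta$ there.

\begin{proposition}
\label{prop:upperA}
Fix $\varepsilon>0$. For large $\Omega/\sigma$, the
observer~\eqref{eq:designA} satisfies (A) and has
$N\le(\frac34+\frac\varepsilon2+o(1))\,a$. If $d\ge3$ and $\Lambda$ is
omitted, then (A) still holds, and a choice of $\varepsilon$ depending only
on $d$ gives $N=O(a)$.
\end{proposition}

\begin{proof}
Normalize $a=1$, so that $2m\sigma\Omega^2=1$ and $\delta=\Omega^{-1/4}$. Put
\[
D=R(z^m-1),\qquad\kappa=2m\sigma R=\tfrac12+\varepsilon,\qquad
\tau=\tfrac12(1+\varepsilon)\Omega^2<R .
\]

\emph{Convergence.} Let $\RE s\ge-\sigma$, $s\ne0$, and write $H=D+U$ with
$U=s+1+\Lambda$. For large $\Omega$ we have $\RE U\ge1-\sigma$ and
$|\Lambda|\le2/\delta$. Since $sD$ is uniformly bounded for $|s|\ge1$, there
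is $C_1$ independent of $\Omega$ with $|D||U|\le C_1(1+|D|/\delta)$. Since
$|D+R|\ge R$, we have $2R\RE D\ge-|D|^2$. Hence, for large $\Omega$,
\begin{align*}
|H|^2+2\tau\RE H
&\ge(1-\tau/R)|D|^2-2C_1(1+|D|/\delta)+2\tau(1-\sigma)\\
&\ge(1+\varepsilon)\Omega^2-O(\delta^{-2})>\Omega^2 .
\end{align*}
In particular $H\ne0$, so $A+\sigma I$ is Hurwitz. Moreover
$\Omega^2|G|^2-2\tau\RE G-1<0$ on the line $\RE s=-\sigma$, including at
infinity. By the strict Kalman--Yakubovich--Popov lemma~\cite{Ran}, this
frequency inequality is equivalent to the existence of a symmetric $S$ with
\[
2\eta^\top S\big((A+\sigma I)\eta+Bw\big)
<w^2+2\tau wB^\top\eta-\Omega^2(B^\top\eta)^2
\]
for all real $(\eta,w)\ne0$. Taking $w=0$ shows that $S>0$. Add the
inequality over the three axes, with $w=-\omega\times e_1$. The right side
becomes $|\omega\times e_1|^2-\Omega^2|e_1|^2\le0$. Thus
$V=\xi^\top(S\otimes I_3)\xi$ satisfies $\dot V\le-2\sigma V$, which proves
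(A).

\emph{Noise.} Let $L^0=1+\kappa/s+\Lambda$. Lemma~\ref{lem:energy} gives
$\|T_\theta[L^0]\|_2^2\le\frac12(1+\kappa+\delta)$. If $d=2$, then $L=L^0$
and we are done. Let $d\ge3$. On the imaginary axis $\RE z=1$. Factoring
$z^m-1$ over the roots of unity, and expanding it by the binomial theorem, we
find $c,C>0$ depending only on $m$ such that
\[
|D(i\nu)|\ge\frac{c\kappa}{|\nu|}\quad(\nu\ne0),\qquad
|L(i\nu)-L^0(i\nu)|\le\frac{C\kappa}{\Omega^2\nu^2}\quad(|\nu|\ge\sigma).
\]
Put $\nu_1=c\kappa/(4\Omega)$, which eventually exceeds $\sigma$, and let
$|\theta|\le\Omega$. There are three ranges of frequencies.
\begin{itemize}
\item For $|\nu|\le\nu_1$ we have $|L|\ge3\Omega$ and
$|\nu+\theta|\le2\Omega$. So $|T_\theta[L]|\le3$, and this range contributes
$O(1/\Omega)$ to $\|T_\theta[L]\|_2^2$.
\item For $\nu_1\le|\nu|\le\delta^2$ we have $|L-L^0|\le16C/(c^2\kappa)$ and
$\RE L^0\ge1/(2\delta)$.
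\item For $|\nu|\ge\delta^2$ we have $|L-L^0|\le C\kappa/\Omega$ and
$\RE L^0\ge1$.
\end{itemize}
In the last two ranges Lemma~\ref{lem:energy} applies with $\eta=o(1)$. Hence
$N\le\frac12(1+\kappa)+o(1)$, as claimed.

If $\Lambda$ is omitted, choose $\varepsilon$ so that
$16C/(c^2\kappa)\le\frac12$. Lemma~\ref{lem:energy} then applies with
$\eta=\frac12$ for all $|\nu|\ge\nu_1$, and $N\le\frac92(1+\kappa)+o(1)$.
\end{proof}

The Lyapunov inequality above is strict, and the terms neglected
in~\eqref{eq:lin} do not depend on the motion. So in the absence of noise the
nonlinear error also decays at rate $\sigma$, from one neighbourhood of zero
common to all motions with $|\omega|\le\Omega$.

\begin{proposition}
\label{prop:upperS}
Fix $\varepsilon>0$. For large $\Omega/\sigma$, the
observer~\eqref{eq:designS} satisfies (S) and has
$N\le(1+\frac\varepsilon2+o(1))\,a$.
\end{proposition}

\begin{proof}
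Normalize $a=1$, so that $2m\sigma\Omega=1$. Put $p=s+\sigma$, $\zeta=z^m$
and $L^0=1+(1+\varepsilon)/p$. Then $L=\zeta+R(\zeta-1/\zeta)$ and
$z=(p+\sigma)/(p-\sigma)$. The function $\zeta-1/\zeta$ is odd in $\sigma/p$,
with leading term $4m\sigma/p$. So there is $C$ independent of $\Omega$ with
\begin{equation}
\label{eq:expand}
|L-L^0|\le C\frac\sigma{|p|}\Big(1+\frac\sigma{|p|^2}\Big)
\qquad(|p|\ge2\sigma).
\end{equation}

\emph{Convergence.} Let $\RE s\ge-\sigma$, $s\ne0$ and $|\theta|\le\Omega$.
Fix $\delta_0>0$ with $\delta_0^2+(1+\varepsilon)^{-2}<1$. If
$|s|\ge\delta_0$, then~\eqref{eq:expand} gives $\RE H\ge1-o(1)$. Suppose
$|s|\le\delta_0$, and put $r=|\zeta|\ge1$. The point $L$ lies on the centred
ellipse with horizontal semi-axis $(R+1)r-R/r\ge1$ and vertical semi-axis
$(R+1)r+R/r\ge2R+1$. For large $\Omega$, the point $-s-i\theta$ lies strictly
inside the ellipse with semi-axes $1$ and $2R+1$. In both cases
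$H+i\theta\ne0$, which proves (S).

\emph{Noise.} Fix $k>\max(2,C)$ and let $s=i\nu$. For $|\nu|\ge k\sigma$,
\eqref{eq:expand} gives $|L-L^0|\le(C/k)\RE L^0$. For $0<|\nu|\le k\sigma$
and large $\Omega$ we can write $\nu+\theta=-2R\sin\beta$ with $\beta$ real.
Then
\[
H+i\theta=\zeta+R\zeta(1-e^{i\beta}/\zeta)(1+e^{-i\beta}/\zeta).
\]
Here $|\zeta|\ge(1+4/k^2)^{1/2}>1$ and $|L|\le(2R+1)|\zeta|$. So for large
$R$ the function $T_\theta[L]$ is bounded on this range by a constant
depending only on $k$, and the range contributes $O(\sigma)$. By
Lemma~\ref{lem:energy},
\[
\limsup N\le\Big(\frac{k+C}{k-C}\Big)^2\Big(1+\frac\varepsilon2\Big).
\]
Now let $k\to\infty$.
\end{proof}

Since $\varepsilon$ is arbitrary, the preceding results give the following
asymptotic solution of Problems~\ref{prob:A} and~\ref{prob:S}.

\begin{corollary}
\label{cor:main}
Fix $d\ge2$ and let $\Omega/\sigma\to\infty$. The infimum of the noise gain
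over isotropic observers is asymptotic to
\begin{itemize}
\item[(a)] $\Omega$, for direct observers under either (A) or (S);
\item[(b)] $\frac34(2(d-1)\sigma\Omega^2)^{1/3}$, for passive observers under
(A);
\item[(c)] $(2(d-1)\sigma\Omega)^{1/2}$, for passive observers under (S).
\end{itemize}
Without isotropy, the infima in (b) and (c) keep the same orders of growth.
The constant-gain passive observer of~\cite{KN} attains (b) asymptotically if
$d=2$, and attains it up to a factor depending only on $d$ if $d\ge3$.
\end{corollary}

\begin{remark}
\label{rem:sched}
It matters that the filter does not depend on the estimated velocity. Allow
$v_k=(\alpha_k+\beta_k\hat x_2^\times)y$ in a passive observer. The real
numbers $\alpha_k,\beta_k$ can be chosen so that the characteristic
polynomial at spin $\theta$ is $(s+2\sigma+i\theta)(s+2\sigma)^m$. Then (S)
holds, and the noise transfer function is
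\[
1-\frac{s+i\theta}{s+2\sigma+i\theta}\Big(\frac s{s+2\sigma}\Big)^m .
\]
Each of the $d$ factors $f$ in the product has $|f|\le1$ on the imaginary
axis and $\|1-f\|_2^2=\sigma$. Hence $N\le d^2\sigma$ for every $\Omega$.
\end{remark}

\section{Examples}
\label{sec:examples}

Let $d=2$, $\sigma=0.01$ and $\Omega=100$. The three leading terms in
Corollary~\ref{cor:main} are $100$, $4.39$ and $1.41$. By
Proposition~\ref{prop:direct}, every isotropic direct observer satisfying (S)
has $N\ge100$.

\subsection{Constant gains}

Take the passive observer of~\cite{KN} with $a_1=6$ and $a_0=17$. Put
$a'=a_1-\sigma$ and $\tau=a_0/(2\sigma)-a'$. The matrix $A+\sigma I$ is
Hurwitz, and on the line $\RE s=-\sigma$ a direct expansion gives
\[
|H|^2+2\tau\RE H\ge a_0a'/\sigma-a'^2-2a_0>10113>\Omega^2 .
\]
As in Proposition~\ref{prop:upperA}, condition (A) follows.
Lemma~\ref{lem:energy} gives $N\le3+17/12<4.42$.

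\subsection{One additional state per axis}

Take the passive observer with $K_1=1.5+1/(s+0.02)$ and $K_2=1.03$. Then
$L=51.5z-50/z$, which has the form~\eqref{eq:designS}. The characteristic
polynomial of $A+\sigma I$ is $p^3+1.49p^2+2.0299p+0.000151$, which is
Hurwitz. On the line $\RE s=-\sigma$ write $z=e^{i\alpha}$. Then
$\RE H=1.5\cos\alpha-\sigma$, and where this vanishes, $|\IM H|>101$. So no
eigenvalue reaches the line for $|\theta|\le100$, and (S) holds.
Lemma~\ref{lem:energy} gives $N<1.43$.

This improvement depends on the spin being constant. The function
$1+\Omega^2G(s)G(s+1)$ equals $1$ at $s=0$ and is negative at $s=-0.001$. By
Lemma~\ref{lem:reverse} with $\theta=0$ and $\gamma=1$, this observer fails
(A) even at one tenth of the prescribed rate.

\section{Conclusions}

For integrator chains on $\SO$, we have found the asymptotically least
linearized attitude noise of direct and passive observers with isotropic
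time-invariant filters in the body frame. At a fixed convergence rate it
grows like $\Omega$ for direct observers. For passive observers it grows like
$\Omega^{2/3}$ if all motions are allowed, and like $\Omega^{1/2}$ if the
spin is constant. For $d=2$ and all motions, the passive observer of
Koldychev and Nielsen is already asymptotically optimal in this class. For
passive observers whose filters couple the axes we have determined the
exponents, but the best constants remain open.

\begin{thebibliography}{99}

\bibitem{MHP} R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear
complementary filters on the special orthogonal group,'' \emph{IEEE Trans.
Automat. Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{LTM} C.~Lageman, J.~Trumpf, and R.~Mahony, ``Gradient-like observers
for invariant dynamics on a Lie group,'' \emph{IEEE Trans. Automat. Control},
vol.~55, no.~2, pp.~367--377, 2010.

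\bibitem{KTML} A.~Khosravian, J.~Trumpf, R.~Mahony, and C.~Lageman,
``Observers for invariant systems on Lie groups with biased input
measurements and homogeneous outputs,'' \emph{Automatica}, vol.~55,
pp.~19--26, 2015.

\bibitem{Sal} S.~Salcudean, ``A globally convergent angular velocity observer
for rigid body motion,'' \emph{IEEE Trans. Automat. Control}, vol.~36,
no.~12, pp.~1493--1497, 1991.

\bibitem{Ng} Y.~Ng, P.~van Goor, R.~Mahony, and T.~Hamel, ``Attitude
observation for second order attitude kinematics,'' in \emph{Proc. IEEE Conf.
Decision and Control}, pp.~2536--2542, 2019.

\bibitem{Chang} D.~E. Chang, ``Design of globally exponentially convergent
continuous observers for velocity bias and state for systems on real matrix
groups,'' arXiv:1909.10179, 2019.

\bibitem{SC} S.~Shanbhag and D.~E. Chang, ``Globally exponentially convergent
observer for systems evolving on matrix Lie groups,'' arXiv:2401.11189, 2024.

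\bibitem{KN} M.~Koldychev and C.~Nielsen, ``Local observers on linear Lie
groups with linear estimation error dynamics,'' \emph{IEEE Trans. Automat.
Control}, vol.~59, no.~10, pp.~2772--2777, 2014. We refer to the longer
version, arXiv:1310.2575.

\bibitem{BT} S.~Berkane and A.~Tayebi, ``On the design of attitude observers
on the special orthogonal group $SO(3)$,'' arXiv:1606.06208, 2016.

\bibitem{Ben} L.~Benziane, A.~El~Hadri, A.~Seba, A.~Benallegue, and
Y.~Chitour, ``Attitude estimation and control using linear-like complementary
filters: theory and experiment,'' arXiv:1503.02718, 2015.

\bibitem{ZF} D.~E. Zlotnik and J.~R. Forbes, ``Higher-order nonlinear
complementary filtering on Lie groups,'' arXiv:1804.02414, 2018.

\bibitem{Gar} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic
Press, 1981.

\bibitem{SW} B.~Simon and T.~Wolff, ``Singular continuous spectrum under rank
one perturbations and localization for random Hamiltonians,'' \emph{Comm.
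Pure Appl. Math.}, vol.~39, pp.~75--90, 1986.

\bibitem{Bar} N.~E. Barabanov, ``Lyapunov indicator of discrete inclusions,
I--III,'' \emph{Autom. Remote Control}, vol.~49, 1988.

\bibitem{SL} V.~E. Shapiro and V.~M. Loginov, ``\,`Formulae of
differentiation' and their use for solving stochastic equations,''
\emph{Physica A}, vol.~91, pp.~563--574, 1978.

\bibitem{KT} P.~P. Khargonekar and A.~Tannenbaum, ``Non-Euclidian metrics and
the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE
Trans. Automat. Control}, vol.~30, no.~10, pp.~1005--1013, 1985.

\bibitem{Ran} A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,''
\emph{Systems Control Lett.}, vol.~28, no.~1, pp.~7--10, 1996.

\end{thebibliography}
\end{document}
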